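# From No-Bloat to Exact Recovery in Symbolic Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parsimony pressure can make Genetic Programming (GP) universally consistent while keeping programs small. We ask whether the small program is the right one. We assume perfect optimization of the fitness, independent examples and a square-integrable output.

For trees over $\{+,-,\times,\exp\}$ with real constants, the answer is negative. Given samples of $x^{21}$ with Gaussian noise, no shortest exact formula ever lies on the error–size Pareto front. The reason is that a shorter, wrong formula imitates the target by letting its constants diverge.

We then prove that a second penalty, on the constants, removes this obstruction. Suppose that the primitives are everywhere analytic and definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Then, for **every** distribution that has an exact formula, the selected code is almost surely eventually that of a shortest exact formula, and its constants approach exact values. No bound on the true constants and no identifiability is assumed. For trees over $\{+,-,\times,\exp\}$, with $s$ examples and size weight $s^{-1/5}$, this holds **if and only if** the ratio of the two weights tends to infinity more slowly than every iterated logarithm of $s$.

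Among continuous definable search spaces, we characterize those in which some algorithm finds the right size for all distributions. The same fitness recovers the formula in all of them. With division and comparisons, recovery remains possible for regular input densities, but no algorithm achieves it for all distributions.

## 1. INTRODUCTION

Symbolic regression is used because it returns a formula. If the data follow a law that the language can express, the user wants that law, written without useless code.

Gelly, Teytaud, Bredeche and Schoenauer [11] turned part of this wish into mathematics. They showed that a size limit combined with a size penalty gives Universal Consistency without code bloat. Their Theorem 6 also asserts that the selected size eventually *equals* the size of an optimal program. The proof only gives an upper bound. The missing lower bound matters, because a formula that is too short is wrong whatever its constants are.

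This paper determines when that equality, and the recovery of the formula itself, can be obtained. Section 2 reviews earlier work and Section 3 presents the results informally. Section 4 states the classical theorems that we use. Section 5 contains the formal statements and their proofs, and Section 6 concludes.

## 2. BLOAT AND RECOVERY IN GP

Four lines of work bear on the question.

- *No-bloat theorems* [11, 1] bound the selected size from above. They are proved for classification, and [11] announces that they carry over to regression. They do not show that the selected code can be made exact.

- *Order selection* estimates the number of components of a nonlinear model, such as a perceptron [20] or a mixture [10]. It relies on the smaller models staying at a positive distance from the target. This gap is an explicit hypothesis in the recent general theorem of Mendes [17]. Letting a parameter bound grow with the sample is the classical method of sieves, used for instance in [10].

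- *Non-closed models* are those in which the gap can vanish. Tensors of bounded rank [6] and networks of fixed architecture [19] are known examples, and approaching their missing limit points makes the parameters diverge.

- *Symbolic recovery* is a standard benchmark criterion. Fajardo-Fontiveros et al. [9] study how noise limits it in a Bayesian setting. Kononova et al. [14] argue that training error and length, the usual objectives, are poorly aligned with it.

To our knowledge, no earlier theorem recovers a shortest formula with unrestricted real constants from noisy data under an arbitrary input distribution.

Several ideas are borrowed. Deciding a hypothesis in the limit by exhausting it with closed pieces goes back to Cover [4] and Dembo and Peres [5]. Our finite witness condition and its diagonal argument are modelled on Gold [12] and on Angluin's tell-tales [2]. Lemma 3 applies a known Noetherian property of analytic zero sets [21, 8]. Lemma 4 is a statistical form of the o-minimal Łojasiewicz inequality [8].

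## 3. CONTEXT AND MAIN RESULTS

### 3.1 Universal Consistency vs recovery

Universal Consistency concerns predictions: the error tends to the best possible error. *Recovery* concerns the program. From some sample size on, its code must be that of a shortest exact program, and its constants must approach values that make it exact. Recovery implies the absence of code bloat, but it asks for more.

### 3.2 A third kind of bloat

Structural and functional bloat [11] both refer to the growth of the code. Now consider

$$I_\varepsilon(u)=\frac{6}{e\varepsilon^3}\Big(\exp(\exp(\varepsilon u))-\big(\tfrac e2\exp(2\varepsilon u)+\tfrac e2\big)\Big).\tag{1}$$

We have
$$\exp(e^z)=e\big(1+z+z^2+\tfrac56z^3+O(z^4)\big),\qquad \tfrac e2(e^{2z}+1)=e\big(1+z+z^2+\tfrac23z^3+O(z^4)\big).$$
Hence $I_\varepsilon(u)=u^3+O(\varepsilon)$, uniformly for bounded $u$.

Formula (1) reads $u$ twice, whereas $u\times u\times u$ reads it three times. When $u$ is a large subtree, parsimony pressure prefers the imitation. The code stays short and the constants blow up. We call this **numerical bloat**.

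### 3.3 Overview of results

With $s$ examples, we study the fitness
$$\text{empirical error}+\lambda_s\Big(\text{size}+\frac{\text{magnitude of the constants}}{M_s}\Big).$$
Here $\lambda_s\to0$, $\lambda_s\ge s^{-1/5}$ and $M_s\ge1$. Outputs are clipped at $\pm\log s$, and the size is subject to a slowly growing limit. Primitives are definable in the sense of Section 4, which covers the usual non-periodic ones.

- If $M_s\to\infty$ more slowly than every iterated logarithm of $1/\lambda_s$, the target is recovered whenever it has an exact program (Theorem 5). For analytic primitives this holds for all input distributions. For other primitives it holds for regular input densities, with a suitable notion of magnitude.
- Sine nodes with a free phase can be added to analytic primitives, provided the inputs lie in a cube and have a density bounded below on some ball (Theorem 6).
- For trees over $\{+,-,\times,\exp\}$, with or without division and comparison, choosing from the error–size Pareto front fails (Theorem 8). For these trees the condition on $M_s$ is also necessary (Theorem 9).
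- For continuous primitives, if any algorithm finds the right size for all distributions, then our fitness recovers the formula for all distributions (Theorem 11).
- Adding $\min$, or division and comparison, to $\{+,-,\times,\exp\}$ can make the distribution-free problem unsolvable (Proposition 12).

### 3.4 Discussion

As in [11], we study an ideal run that minimizes the fitness. The results are asymptotic, and they give no practical sample size or running time. They say which objectives have the right limit.

The obstacle in Theorem 8 is present at every sample size, and better search cannot remove it. It affects weighted parsimony, lexicographic parsimony [16] and every other choice from the error–size front. That theorem does not cover criteria that search outside this front and charge for the number or the precision of the constants.

Gelly et al. expected the tuning of parsimony to depend strongly on the problem. Asymptotically, the single choice $\lambda_s=s^{-1/5}$, $M_s=\log^*s$ serves in all our positive results. Here $\log^*s$ is the number of logarithms needed to bring $s$ down to at most 1.

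## 4. ELEMENTS OF LEARNING THEORY AND O-MINIMALITY

The examples $(X_i,Y_i)$ are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. We always assume $EY^2<\infty$. Let $\mu$ be the law of $X$, and set
$$m(x)=E[Y\mid X=x],\qquad L(f)=E(f(X)-Y)^2,\qquad L^*=L(m).$$
Thus $L(f)-L^*=\int(f-m)^2d\mu$.

We write $[t]_B$ for the projection of $t$ on $[-B,B]$, and $\exp_\ell,\log_\ell$ for $\ell$-fold iterates. The norm $\|\cdot\|$ is the sup norm, and $\mathcal B(a,r)$ is its closed ball. The *pseudo-dimension* of a class of functions is the VC-dimension of their subgraphs. Clipping does not increase it. Our suprema run over Borel families with Euclidean parameters, so they are measurable after completion.

**Theorem A [13, Th. 9.1 and 9.4].** Let $\mathcal G$ be a class of functions with values in an interval of length $C$. Let $\mathcal N(\epsilon)$ be the supremum of its $L^1$ covering numbers over empirical measures. For $s$ independent copies $Z_i$ of $Z$,
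$$\Pr\Big(\sup_{g\in\mathcal G}\Big|\frac1s\sum_i g(Z_i)-Eg(Z)\Big|>\epsilon\Big)\le8\,\mathcal N(\epsilon/8)\,e^{-s\epsilon^2/(128C^2)}.$$
If the pseudo-dimension is at most $V$, where $V\ge2$, and if $\epsilon<C/4$, then $\mathcal N(\epsilon)\le3\big(\frac{2eC}\epsilon\log\frac{3eC}\epsilon\big)^V$.

A set is **definable** (in $\mathbb R_{\mathrm{an,exp}}$) if it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$, $\exp$, and restrictions of analytic functions to compact boxes inside their domains. A function is definable if its graph is.

Definability is preserved by composition, case distinctions, and suprema over definable families. Protected division, logarithms, roots, $\min$ and comparisons are definable. So are $\tanh$ and the analytic quotient $a/\sqrt{1+b^2}$ [18], which are moreover everywhere analytic. The sine on the whole line is not definable.

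**Theorem B (tameness).**

1. [7, 22] Given finitely many definable functions on $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into *cells* on each of which these functions are analytic and of constant sign ($-$, $0$ or $+$). Cells are definable, connected, locally closed analytic submanifolds. A definable subset of a cell with empty relative interior has smaller dimension than the cell.
2. [22] If $n=p+d$, the projections of these cells form a partition of $\mathbb R^p$ into cells. A cell with projection $C$ is either open in $C\times\mathbb R^d$ or has Lebesgue-null fibres.
3. [15] A definable family of sets has finite VC-dimension.

**Theorem C (van den Dries and Miller [7]).** For every definable $f:(0,\infty)\to\mathbb R$ there is an $\ell$ such that $f(M)\le\exp_\ell(M)$ for all large $M$.

**Theorem D (Ax [3]).** Let $h_1,\dots,h_r$, with $r\ge1$, be real analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then the field $\mathbb R(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

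## 5. RESULTS

A **search space** is a family of *codes*. A code is a definable function $T:\mathbb R^p\times\mathbb R^d\to\mathbb R$, where $p$ depends on $T$, together with an integer size $|T|\ge1$. There are finitely many codes of each size. The space is *continuous*, or *analytic*, if all its codes are so on the whole of $\mathbb R^p\times\mathbb R^d$. A *program* $P=(T,\theta)$ has size $|P|=|T|$ and computes $T_\theta=T(\theta,\cdot)$.

The main example is the space of trees over a finite set of definable primitives. Each leaf is a variable or a real constant, and the size is the number of nodes. We write
$$\Omega_0=\{+,-,\times,\exp\},\qquad\Omega_1=\Omega_0\cup\{/,\mathrm{step}\},$$
where $a/0=0$, and $\mathrm{step}(a)$ is 1 if $a>0$ and 0 otherwise. Trees over $\Omega_1$ are the tree counterpart of the programs of [11]. One-hidden-layer $\tanh$ networks, measured by their width, form another analytic search space.

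A program is **exact** if it equals $m$ $\mu$-almost everywhere. If one exists, $k^*$ denotes the least size of an exact program. We then fix an exact program $P^*$ of that size, and take for $m$ the function that it computes.

A sequence of programs **recovers the target** if every subsequence has a further subsequence $(T,\theta_s)$, with a fixed code $T$, such that
$$|T|=k^*,\qquad\theta_s\to\theta,\qquad(T,\theta)\text{ is exact}.$$
It follows that the code is eventually that of a shortest exact program, that the constants are bounded, and that their distance to exact constants tends to 0. Subsequences appear because shortest exact programs need not be unique.

For a discontinuous code, constants can degenerate without becoming large, as in $x/\theta$. We therefore measure them with a **gauge**. This is a definable function $\kappa:\mathbb R^p\to[0,\infty)$ such that, for every $M$:

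- the set $K_M=\{\theta:\kappa(\theta)\le M\}$ is compact;
- for every $\theta\in K_M$, the restriction of $T$ to $K_M\times\mathbb R^d$ is continuous at $(\theta,x)$ for Lebesgue-almost every $x$.

For a continuous code we always take $\kappa(\theta)=\|\theta\|$. We set $\kappa=0$ if there are no constants.

**Lemma 1.** Every code has a gauge.

**Proof.** Apply Theorem B to $T$, and let $C$ be a cell of the resulting partition of $\mathbb R^p$. For $\theta\in C$ and almost every $x$, the point $(\theta,x)$ lies in a cell that is open in $C\times\mathbb R^d$. So the restriction of $T$ to $C\times\mathbb R^d$ is continuous at that point.

For $\theta\in C$, put
$$\kappa(\theta)=\max\big(\|\theta\|,\ 1/\mathrm{dist}(\theta,\overline C\setminus C)\big),$$
the second term being 0 if $C$ is closed. This is finite because $C$ is locally closed. Each $K_M\cap C$ is closed and bounded. These sets are disjoint and finite in number, so each is also relatively open in $K_M$. Both properties follow. ∎

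We fix a gauge for each code. It depends neither on the data nor on the distribution.

**The selection rule.** Choose $k_s\to\infty$ so slowly that, for large $s$, the programs of size at most $k_s$ have pseudo-dimension at most $\log s$. This is possible by Theorem B.3. Let $\lambda_s\to0$ with $\lambda_s\ge s^{-1/5}$, and let $M_s\in[1,\infty]$. Define
$$c_s(P)=|P|+\frac{\kappa(P)}{M_s},\qquad \Phi_s(P)=\frac1s\sum_{i=1}^s\big([P(X_i)]_{\log s}-Y_i\big)^2+\lambda_sc_s(P).$$
Let $\hat P_s$ be any program that minimizes $\Phi_s$, up to $1/s$, among the programs of size at most $k_s$. Ordinary parsimony pressure is the case $M_s=\infty$. We write $L_s(P)=L([P]_{\log s})$.

**Lemma 2.** Almost surely there is a sequence $e_s=O(s^{-1/4}\log^3s)$ such that, for all large $s$ and all $P$ with $|P|\le k_s$,
$$L_s(\hat P_s)+\lambda_sc_s(\hat P_s)\le L_s(P)+\lambda_sc_s(P)+e_s.\tag{2}$$

**Proof.** For $h=[P]_{\log s}$, put $\phi_h(x,y)=h(x)^2-2h(x)y$. Let $\Delta_s$ be the supremum, over $|P|\le k_s$, of the absolute difference between the empirical mean of $\phi_h$ and its expectation. The term $y^2$ cancels in comparisons, so (2) holds with $e_s=2\Delta_s+1/s$.

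Replacing $y$ by $[y]_{s^{1/4}}$ changes $\phi_h$ by at most $2y^2s^{-1/4}\log s$. By the strong law of large numbers, it changes $\Delta_s$ by $O(s^{-1/4}\log s)$ almost surely.

For large $s$, the modified functions are bounded by $3s^{1/4}\log s$ and are $4s^{1/4}$-Lipschitz in $h(x)$. Apply Theorem A with $\epsilon=s^{-1/4}\log^3s$. The covering number is $\exp(O(\log^2s))$, and the exponential factor is $\exp(-\log^4s/4608)$. The probabilities are summable, and the Borel–Cantelli lemma concludes. ∎

We now introduce two alternative hypotheses for recovery.

For a program $Q$ and a set $A\subset\mathbb R^d$, let $k(Q,A)$ be the least size of a program that equals $Q$ at every point of $A$. The search space is **finitely witnessed** if, for all $Q$ and $A$, some finite $F\subset A$ satisfies $k(Q,F)=k(Q,A)$.

The law $\mu$ is **regular** if it has a Lebesgue density bounded below by a definable function $q\ge0$ that is positive $\mu$-almost everywhere. Nondegenerate Gaussian laws are regular. So is any density that is supported on a box and bounded away from zero on it. The rule does not need to know $q$.

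**Lemma 3.** Every analytic search space is finitely witnessed.

**Proof.** Fix $Q$, $A$ and a code $T$. For $a\in A$, put $g_a(\theta)=T(\theta,a)-Q(a)$. We claim that for each definable $S\subset\mathbb R^p$, finitely many of the $g_a$ have the same common zeros in $S$ as all of them.

We use induction on $\dim S$, the empty set being trivial. After a partition, we may assume that $S$ is a cell. If every $g_a$ vanishes on $S$, there is nothing to prove. Otherwise choose one that does not. By the identity theorem, its zero set has empty interior in $S$, and hence smaller dimension. Apply the induction hypothesis to that zero set.

Now take $S=\mathbb R^p$, and let $F$ collect the points obtained for the finitely many codes of size less than $k(Q,A)$. A program of such a size that matched $Q$ on $F$ would match it on $A$, which is impossible. ∎

The next lemma is the central step. A code that is too short may approach the target, but only at a speed limited by a tower of fixed height in its gauge.

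Call a code $T$ **separated** if there is an $\ell$ such that, for all large $M$ and all $\theta\in K_M$,
$$\mu\{x:\ |m(x)|\le B,\ |T_\theta(x)-m(x)|\ge1/B\}\ge1/B,\qquad\text{where }B=\exp_\ell(M).\tag{3}$$

**Lemma 4.** Suppose that an exact program exists, and that one of the following holds:

(a) the search space is continuous and finitely witnessed, and $\mu$ is arbitrary;

(b) the search space is arbitrary, and $\mu$ is regular.

Then every code $T$ with $|T|<k^*$ is separated.

**Proof.** It suffices to find $c\in(0,1]$ and a definable function $r=r(M)\in(0,1]$ with the following property:

(∗) for each $\theta\in K_M$, there is a set of $\mu$-measure at least $cr^{d+1}$ on which $|T_\theta-m|\ge r$ and $|m|\le1/(cr)$.

Indeed, Theorem C applied to $1/(cr^{d+1})$ then gives (3).

*Case (a).* The measure $\mu$ need not be definable in any sense, so we reduce to finitely many points near which it has enough mass. Let
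$$G=\Big\{a:\ \inf_{0<\rho\le1}\mu(\mathcal B(a,\rho))/\rho^{d+1}>0\Big\}.$$
In a unit dyadic cube, the dyadic subcubes of side $2^{-j}$ with mass below $2^{-j(d+1)}$ have total mass at most $2^{-j}$. By Borel–Cantelli, $\mu$-almost every $a$ lies in only finitely many such subcubes. The ball $\mathcal B(a,2^{-j})$ contains the dyadic cube of side $2^{-j}$ that contains $a$. Hence $\mu(G)=1$.

It follows that $k(P^*,G)\ge k^*$. So there is a finite $F\subset G$ on which no $T_\theta$ agrees with $m$. Let $2r(M)$ be the supremum of the $\rho\in(0,1]$ such that
$$\forall\theta\in K_M\ \ \exists a\in F\ \ \forall x\in\mathcal B(a,\rho):\quad|T_\theta(x)-m(x)|\ge\rho.$$
This function is definable because $F$ is finite. By continuity, each $\theta\in K_M$ has a neighbourhood on which some $\rho>0$ works. Compactness then gives $r(M)>0$.

The displayed property persists when $\rho$ decreases, so it holds for $\rho=r(M)$. Since $F\subset G$ is finite and $m$ is bounded on the unit balls around its points, (∗) holds for a small enough $c$.

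*Case (b).* Let $2r(M)$ be the supremum of the $\rho\in(0,1]$ such that, for each $\theta\in K_M$, there is a ball of radius $\rho$ on which
$$q\ge\rho,\qquad|m|\le1/\rho,\qquad|T_\theta-m|\ge\rho.$$
This function is definable, and such a ball has measure at least $\rho^{d+1}$. It remains to show that $r(M)>0$.

Fix $\theta_0\in K_M$. Since $T_{\theta_0}$ is not exact, the set $\{q>0,\ T_{\theta_0}\ne m\}$ has positive Lebesgue measure. Definable functions are continuous almost everywhere. So this set contains a point $x_0$ at which $q$ and $m$ are continuous, and such that the restriction of $T$ to $K_M\times\mathbb R^d$ is continuous at $(\theta_0,x_0)$. A small ball around $x_0$ then works for all $\theta\in K_M$ near $\theta_0$. Compactness concludes. ∎

The condition on the ratio of the two penalties is the following:
$$M_s\to\infty,\quad\text{and for every }\ell,\quad M_s\le\log_\ell(1/\lambda_s)\ \text{ for all large }s.\tag{S}$$

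**Theorem 5 (consistency and exact recovery).**

1. Almost surely, $\limsup_sL_s(\hat P_s)\le\inf_PL(P)$. For trees over a function set containing $\Omega_0$, we have $L_s(\hat P_s)\to L^*$ almost surely, for every distribution.
2. Assume (S), and suppose that an exact program exists. In each of the cases (a) and (b) of Lemma 4, the sequence $(\hat P_s)$ almost surely recovers the target. In particular, in an analytic search space this holds for every input distribution.

**Proof.** We work on the event of Lemma 2.

*Consistency.* If $L(P)<\infty$, then $L_s(P)\to L(P)$ and $\lambda_sc_s(P)\to0$. So (2) gives the first claim. Trees over $\Omega_0$ compute all linear combinations of isotropic Gaussian bumps. By the Stone–Weierstrass theorem, these are dense in $C_0(\mathbb R^d)$, and hence in $L^2(\mu)$. Thus $\inf_PL(P)=L^*$.

*The code is not too long.* Put
$$D_s=\int\big([\hat P_s]_{\log s}-[m]_{\log s}\big)^2d\mu.$$
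For $|h|\le B$ we have $(h-m)^2\ge(h-[m]_B)^2+([m]_B-m)^2$. Hence $L_s(\hat P_s)-L_s(P^*)\ge D_s$.

By (S), $M_s\le\log s$ eventually, so $e_sM_s/\lambda_s\to0$. Taking $P=P^*$ in (2) gives
$$\frac{D_s}{\lambda_s}+|\hat P_s|+\frac{\kappa(\hat P_s)}{M_s}\le k^*+\frac{\kappa(P^*)+o(1)}{M_s}.\tag{4}$$
Since $M_s\to\infty$, for large $s$ we obtain
$$|\hat P_s|\le k^*,\qquad\kappa(\hat P_s)\le(k^*+1)M_s,\qquad D_s\le(k^*+1)\lambda_s.\tag{5}$$

*The code is not too short.* By Lemma 4, a single $\ell$ satisfies (3) for the finitely many codes of size below $k^*$. Take $M=(k^*+1)M_s$ and $B=\exp_\ell(M)$. By (S), for large $s$,
$$B\le\exp_{\ell+1}(M_s)\le\log(1/\lambda_s)\le\log s-1.$$
Suppose that $|\hat P_s|<k^*$. On the set in (3), the clipped functions still differ by at least $1/B$. Therefore
$$D_s\ge B^{-3}\ge\big(\log(1/\lambda_s)\big)^{-3}.$$
This contradicts (5) for large $s$. So $|\hat P_s|=k^*$ eventually.

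*The constants.* Inequality (4) now gives $\kappa(\hat P_s)\le\kappa(P^*)+o(1)$. Every subsequence therefore has a further subsequence $(T,\theta_s)$ with a fixed code, along which $\theta_s\to\theta$ in the compact set $K_{\kappa(P^*)+1}$.

Then $T_{\theta_s}\to T_\theta$ everywhere in case (a), and Lebesgue-almost everywhere in case (b). In both cases the convergence holds $\mu$-almost everywhere. For each fixed $B$, dominated convergence gives
$$\int([T_\theta]_B-[m]_B)^2d\mu=\lim\int([T_{\theta_s}]_B-[m]_B)^2d\mu\le\lim D_s=0.$$
Hence $(T,\theta)$ is exact. ∎

**Remark.** Suppose that the space is analytic and that the support of $\mu$ has an interior point. Then all exact programs compute the same function on $\mathbb R^d$. Recovery therefore gives uniform convergence to that function on every compact set, including those far from the data.

Trees with sines can have infinite pseudo-dimension at a fixed size. The method still applies when each sine carries its own phase.

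**Theorem 6 (sine nodes).** Consider trees over finitely many everywhere analytic definable primitives, together with the node $a\mapsto\sin(a+\varphi)$. This node has size one, and its phase $\varphi$ is a coordinate of $\theta$.

Suppose that $X\in[-1,1]^d$, and that $\mu$ dominates a positive multiple of Lebesgue measure on some ball. Take $\kappa=\|\theta\|$, and restrict the search to $|P|\le k_s$ and $\|\theta\|\le k_s$. Choose $k_s\to\infty$ so that, on the cube, these programs have pseudo-dimension at most $\log s$ for large $s$.

Then Theorem 5.1 holds. If (S) holds and an exact program exists, $(\hat P_s)$ almost surely recovers the target.

**Proof.** Each tree is analytic in $(\theta,x)$, so it is definable on compact boxes. Thus $k_s$ exists, and Lemma 2 holds for the restricted search. The proof of Theorem 5 applies once we show that every $T$ with $|T|<k^*$ is separated.

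Let $\mathcal B(x_0,r_0)$ be the given ball. Define $\tilde T$ by making each sine node with argument $g$ compute
$$\sin\big(g(x)-g(x_0)+\varphi\big),\qquad\varphi\in[-\pi,\pi].$$
Adjusting the phases from the leaves upwards shows that $T$ and $\tilde T$ compute the same set of functions for any given values of the other constants. Let $\tilde K_M$ be the compact set on which the phases lie in $[-\pi,\pi]$ and the other constants lie in $[-M,M]$.

The sine and its derivative are bounded by 1. By induction on the tree, there is a definable $\Lambda(M)\ge1/r_0$ that bounds the values and the Lipschitz constants in $x$ of all nodes of $\tilde T$ on $\tilde K_M\times[-1,1]^d$.

On $U_M=\mathcal B(x_0,1/\Lambda(M))$, every sine is therefore evaluated within $[-5,5]$. So on all the sets $\tilde K_M\times U_M$, the function $\tilde T$ agrees with a single definable function. The restriction of $m$ to the cube is also definable.

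Let $2r(M)$ be the supremum of the $\rho\in(0,1]$ such that, for each $\vartheta\in\tilde K_M$, the set $U_M$ contains a ball of radius $\rho$ on which $|\tilde T_\vartheta-m|\ge\rho$. This function is definable. No $\tilde T_\vartheta$ is exact, so by the identity theorem none agrees with $m$ on the interior of $U_M$. Continuity and compactness give $r(M)>0$. Property (∗) follows for a small enough $c$. ∎

We now show that the penalty on the constants is needed, and that (S) cannot be relaxed. This requires a lower bound on exact size.

**Lemma 7.** A tree over $\Omega_1$ that equals $x^n$ almost everywhere on $[0,1]$ has at least $n$ leaves labelled $x$. Consequently, for $n\ge1$ and $\Omega_0\subseteq\Omega\subseteq\Omega_1$, the shortest such trees over $\Omega$ have size $2n-1$ and contain no constant.

**Proof.** By Theorem B, there is an interval on which every node is analytic and of constant sign. On this interval, replace the step nodes and the divisions by zero with constants. This adds no leaf $x$.

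Modulo constants, the arguments of the exponential nodes generate a finitely generated torsion-free abelian group. Choose a basis $h_1,\dots,h_r$ made of integer combinations of these arguments, and put $t_i=e^{h_i}$.

Each exponential node is a constant times a Laurent monomial in the $t_i$. So every node, and therefore every $h_i$, belongs to $\mathbb R(x,t_1,\dots,t_r)$. By Theorem D, this field has transcendence degree $r+1$, which is also true when $r=0$. Hence $x$ is transcendental over $\mathbb K=\mathbb R(t_1,\dots,t_r)$.

Define the degree of an element of $\mathbb K(x)$ as the larger of the degrees of its numerator and denominator in lowest terms. This degree is subadditive under $+,-,\times,/$. Constants and exponential nodes have degree 0, a leaf $x$ has degree 1, and the root has degree $n$. This proves the first claim.

A tree with $j$ leaves and arities at most 2 has at least $2j-1$ nodes. The product $x\times\dots\times x$ has $2n-1$ nodes. The second claim follows. ∎

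Formula (1) consists of two copies of $u$, five constants and nine operations. With $u=x^N$, it has size $2(2N-1)+14=4N+12$. This is less than $6N-1$ as soon as $N\ge7$.

**Theorem 8 (parsimony selects a wrong formula).** Consider trees over $\Omega$, where $\Omega_0\subseteq\Omega\subseteq\Omega_1$. Let $X$ be uniform on $[0,1]$ and let $Y=X^{3N}+\xi$. Here $N\ge7$, and $\xi$ is an independent centred Gaussian variable of positive variance. Thus $k^*=6N-1$.

1. Almost surely, for every $s$, some program of size $4N+12$ has a strictly smaller empirical squared error than every shortest exact program. So the code of a shortest exact program never appears on the error–size Pareto front.
2. If $M_s=\infty$, then almost surely $|\hat P_s|\le4N+12$ for large $s$. No choice of constants makes the selected code exact. For $\Omega=\Omega_0$, the norm of the selected constants tends to infinity.

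**Proof.** 1. By Lemma 7, the shortest exact programs have no constants, and so they are finite in number. Almost surely they all agree with $x^{3N}$ at every sample point.

Almost surely, the least squares coefficient $\gamma=\sum_iY_iX_i^{3N}/\sum_iX_i^{6N}$ differs from 1. Then $\gamma x^{3N}$ has a strictly smaller empirical error than $x^{3N}$. So does $\gamma I_\varepsilon(x^N)$ for small $\varepsilon$. The factor $\gamma$ is absorbed in the leading constant of (1).

2. Apply (2) to $P=I_\varepsilon(x^N)$ with $\varepsilon=\lambda_s$. For large $s$ this program is not clipped on $[0,1]$, and $L_s(P)=L^*+O(\lambda_s^2)$. Since $L_s(\hat P_s)\ge L^*$, we get $|\hat P_s|\le4N+12+o(1)$.

We also get $L_s(\hat P_s)\to L^*$. Over $\Omega_0$, a subsequence with bounded constants would then have an exact limit, as in the last step of the proof of Theorem 5. This contradicts Lemma 7. ∎

**Remark.** The regression form of the equality of sizes asserted in [11, Th. 6] is therefore false. The upper bound proved there is not affected.

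**Theorem 9 (exact balance between the two penalties).** Let $d=1$, and consider trees over $\Omega$, where $\Omega_0\subseteq\Omega\subseteq\Omega_1$. The following are equivalent:

- $(\hat P_s)$ almost surely recovers the target for every distribution that has $X$ uniform on $[0,1]$ and an exact program;
- condition (S) holds.

**Proof.** Sufficiency is Theorem 5. Condition (S) can fail in two ways.

*Suppose that $M_s\le C$ along a subsequence.* Take $Y=K$, where $K>1$ and $K-\log K>C$. Recovery would make $\hat P_s$ eventually a constant leaf whose value tends to $K$. Apply (2) to the exact program $\exp(\log K)$, which has size 2 and gauge $\log K$. We get
$$1+\frac{K+o(1)}{M_s}\le2+\frac{\log K}{M_s}+o(1).$$
This is impossible along the subsequence.

*Suppose that $M_s>a_s:=\log_\ell(1/\lambda_s)$ along a subsequence.* Take $Y=X^{3N}$ with $N=2\ell+15$, and put
$$\varepsilon=\exp(-\exp_\ell(a_s))=e^{-1/\lambda_s}.$$
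In $I_\varepsilon(x^N)$, replace the constants $6/(e\varepsilon^3)$, $\varepsilon$ and $2\varepsilon$ by subtrees of the form
$$\alpha\times\exp(\beta\times\exp_\ell(a_s)),$$
with $(\alpha,\beta)=(6/e,3)$, $(1,-1)$ and $(2,-1)$ respectively. Each subtree has $\ell+6$ nodes.

The resulting program $P$ has size $4N+3\ell+27$. For large $s$ its gauge is $a_s$, and $L_s(P)=L^*+o(\lambda_s)$. By (2), for large $s$ in the subsequence,
$$|\hat P_s|\le4N+3\ell+28<6N-1=k^*.$$
So recovery fails almost surely. ∎

Finally, we ask whether another algorithm could dispense with the hypotheses of Lemma 4. An *algorithm* is any measurable, possibly randomized, map from samples to programs. It *finds the size* for a distribution if the size of its output tends to $k^*$ in probability.

**Lemma 10.** Let $Q$ be a program, $k$ an integer, and $\nu_1,\nu_2,\dots$ input laws with $\int Q^2d\nu_j<\infty$. Suppose that:

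- for each $j$, some program of size below $k$ equals $Q$ almost everywhere for $\nu_1+\dots+\nu_j$;
- no single program of size below $k$ does so for all $j$.

Then every algorithm fails to find the size for some distribution in which $\mu$ is a mixture of the $\nu_j$, $Y=Q(X)$ and $EY^2<\infty$.

**Proof.** Suppose that an algorithm succeeds for all these distributions. Put $\mu_1=\nu_1$. Given a mixture $\mu_j$ of $\nu_1,\dots,\nu_j$, choose a sample size $s_j$, larger than the previous ones, at which the output has size below $k$ with probability at least $3/4$ under $\mu_j$. Then put
$$\mu_{j+1}=(1-\eta_j)\mu_j+\eta_j\nu_{j+1},\qquad\text{where }\eta_j=\frac{2^{-j-2}}{s_j+\int Q^2d\nu_{j+1}}.$$
The $\mu_j$ converge in total variation to a mixture $\mu$ with $\int Q^2d\mu<\infty$. This mixture gives positive weight to every $\nu_j$, so $k^*\ge k$ under $\mu$.

The laws of a sample of size $s_j$ under $\mu$ and under $\mu_j$ differ in total variation by at most $s_j\sum_{i\ge j}\eta_i\le1/4$. So under $\mu$, at every $s_j$, the output has size below $k$ with probability at least $1/2$. This is a contradiction. ∎

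**Theorem 11 (recovery whenever it is possible).** Consider a continuous search space, and assume (S). The following are equivalent.

1. The space is finitely witnessed.
2. For every distribution with an exact program, $(\hat P_s)$ almost surely recovers the target.
3. Some algorithm finds the size for every noiseless distribution with an exact program.

**Proof.** The implication $1\Rightarrow2$ is Theorem 5. For $2\Rightarrow3$, the fitness is continuous in the constants, so $\hat P_s$ can be chosen measurably among the programs with rational constants.

Suppose that 1 fails for some $Q$ and $A$. Let $(a_j)$ be a dense sequence in $A$, and put $\nu_j=\delta_{a_j}$ and $k=k(Q,A)$. On each finite set of points $a_j$, some program of size below $k$ matches $Q$. By continuity, a program that matches $Q$ at every $a_j$ matches it on $A$. Lemma 10 shows that 3 fails. ∎

**Proposition 12 (two impossible cases).** No algorithm finds the size for all noiseless distributions with an exact program in either of the following search spaces:

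1. trees over $\Omega_0\cup\{\min\}$, with $d=5$;
2. trees over $\Omega_1$, with $d=18$, even if $Y\in\{0,1\}$ and $X$ has a density on $[-1,1]^{18}$.

**Proof.** 1. Write the inputs as $(y,x_1,\dots,x_4)$, and let $Q=x_1+x_2+x_3+x_4$. Let $A$ consist of the origin and the points $(1/j,\mathbf e_i)$, where $j\ge1$ and $\mathbf e_1,\dots,\mathbf e_4$ is the standard basis of $\mathbb R^4$.

On a finite subset of $A$, the program $\min(1,Jy)$, of size 5, matches $Q$ for large $J$. A program that matches $Q$ on all of $A$ is 0 at the origin and, by continuity, 1 at each $(0,\mathbf e_i)$. It must read all four $x_i$, so its size is at least 7. Theorem 11 applies.

2. Write the inputs as $(u_i,v_i,w_i)_{i\le6}$, and put $u=\sum u_i$, $v=\sum v_i$ and $w=\sum w_i$. Let
$$Q=\mathrm{step}\big(\mathrm{step}(u-w)+\mathrm{step}(v-w)\big),$$
which is the indicator of $\max(u,v)>w$. Let $\nu_j$ be uniform on the part of the cube where $|\max(u,v)-w|>1/j$. These sets increase and cover almost all of the cube. Since $2/e<1$, on the $j$-th set $Q$ equals
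$$\mathrm{step}(e^{ju}+e^{jv}-e^{jw}),$$
which has size 45.

By Lemma 10, it suffices to show that a tree equal to $Q$ almost everywhere on the cube has at least four leaves in each triple $\{u_i,v_i,w_i\}$. It then has at least 24 leaves, and so at least 47 nodes.

*Reduction to three variables.* Fix $i$. By Fubini's theorem, we can freeze the other fifteen inputs at small values for which the equality still holds almost everywhere. We use $(u,v,w)$ as coordinates on the remaining box, which contains the origin in its interior. Each of the three variables must occur in the tree. Suppose that each occurs exactly once.

*A node that detects the boundary.* By Theorem B, there is a point $z$ of $H=\{u=w>v\}$, interior to the box, such that every node has constant sign on a neighbourhood of $z$ in $H$. Call a node *steady* if its sign is constant on a neighbourhood of $z$ in $\mathbb R^3$.

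A node whose proper descendants are all steady is analytic near $z$. Since $Q$ jumps across $H$, some node is not steady. Let $g$ be a lowest such node. Then $g$ is analytic near $z$, and $g(z)=0$. So near $z$ it vanishes on $H$, without vanishing identically.

By the chain rule, a partial derivative of $g$ is a product of factors, one for each edge on the path from that variable to $g$. It is 0 if there is no such path. The factors are:

- $\pm1$ for a sum or a difference;
- a positive function for $\exp$, and 0 for $\mathrm{step}$;
- the other argument, for a product;
- $1/b$ and $-a/b^2$ for $a/b$, both replaced by 0 if $b$ vanishes near $z$.

By steadiness, each factor is either identically zero or nowhere zero near $z$. Hence $\nabla g(z)\ne0$. This gradient is normal to $H$, so at $z$
$$\partial_ug\ne0,\qquad\partial_wg\ne0,\qquad\partial_vg=0.$$
In the same way, the half-plane $\{v=w>u\}$ gives a point $z'$ and a node $g'$ such that, at $z'$,
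$$\partial_vg'\ne0,\qquad\partial_wg'\ne0,\qquad\partial_ug'=0.$$

*The contradiction.* Both $g$ and $g'$ are ancestors of the leaf $w$. By symmetry, assume that $g$ lies in the subtree of $g'$. Then there is a path from $u$ to $g'$, and one of its factors vanishes at $z'$. Take the lowest such edge, and let $a$ be its lower node.

This edge is not on the path from $w$ to $g'$, so it lies below $g$. Its factor at $z$ is therefore nonzero, and its upper node is not a step. Moreover, $a$ is steady at $z'$ and $\partial_ua(z')\ne0$, so $a(z')\ne0$. The factor can thus vanish at $z'$ only because the upper node is a product or a quotient whose other argument $b$ vanishes near $z'$.

The subtree $b$ does not contain $u$. It contains neither $v$ nor $w$, since their paths to $g'$ have nonzero factors at $z'$, which would make $b$ nonconstant. So $b$ is the constant 0. The factor then also vanishes at $z$, a contradiction. ∎

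## 6. CONCLUSION

Preventing code bloat does not suffice to find the right formula. Pressure on size can move the complexity into the constants and exclude the true formula from the Pareto front at every sample size.

For analytic definable function sets, a second penalty repairs this for every distribution that has an exact program and a square-integrable output. For trees over $\{+,-,\times,\exp\}$, the admissible balance is exactly condition (S). The constants must eventually cost less than one node, so that the shortest exact code wins. Their relative cost must also decay so slowly that no fixed tower of exponentials can exploit it. Outside the analytic case, finite witnesses settle the question for continuous primitives, and regular input densities suffice for all definable ones.

Three questions remain open. We have no characterization of the discontinuous search spaces that allow distribution-free recovery. Theorem 6 does not cover sines combined with division or tests, nor sines without a free phase. Finally, whether a similar penalty improves recovery in actual GP runs has to be tested experimentally.
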